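# Convergence of the Iterates of Inexact Trust-Region SQP Algorithms under a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact composite-step trust-region SQP algorithms of Heinkenschloss and Vicente drive the first-order residual to zero along a subsequence. We study when the iterates themselves converge. In addition to the standard smoothness and boundedness assumptions, we assume a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$. We also require the adjoint residual, the control step, and the residual of the tangential solve to have orders $a$, $b$, and $d$ in a computable quantity, where $0\le a\le b\le1$ and $b\le d\le 2b$. Let $p=2$ if $a+d>2$, and $p=4-2a$ otherwise. If $\theta(p-b)<1$, the iterates converge to a KKT point along a path of uniformly bounded length. No bound on the penalty parameter and no second-order condition is assumed. If $\theta(p-b)\ge1$, convergence can fail even for a convex problem. For $p=2$ we also obtain rates. For real analytic problems whose iterates stay in a compact set, the requirements can be met without knowing $\theta$ and without additional linear solves.

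**Keywords.** Nonlinear programming, trust-region methods, inexact linear solvers, Łojasiewicz inequality, convergence of iterates

**AMS subject classification.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the sequences generated by inexact trust-region sequential quadratic programming (SQP) algorithms for

$$\min f(y,u)\quad\text{s.t.}\quad C(y,u)=0, \tag{1.1}$$

where $y\in\mathbb R^m$, $u\in\mathbb R^{n-m}$, and $C$ has values in $\mathbb R^m$. In optimal control and parameter identification, $y$ is a state, $u$ is a control or parameter, and the linearized state and adjoint equations

$$C_y(y,u)z=h,\qquad C_y(y,u)^Tz=h \tag{1.2}$$

are solved iteratively. Our goal is to find accuracy requirements under which the iterates have a limit.

Heinkenschloss and Vicente [10], building on Dennis, El-Alem, and Maciel [5], gave implementable stopping rules for (1.2). Their main result [10, Theorem 4.5] says that the first-order residual has limit inferior zero. Later work admits inexact Jacobians [16], adaptive discretizations [17], and matrix-free full-space steps [9]. Iteration bounds have been obtained for related methods with noisy objective information [8] or inexact subproblem solutions [6, 15]. These global results concern stationarity measures. Even when such a measure tends to zero, the iterates may drift forever along a set of solutions. Sets of this kind occur, for instance, when parameters are not identifiable.

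Convergence of iterates without nondegeneracy is usually derived from the Łojasiewicz inequality. This was done for unconstrained trust-region methods in [1, 14]. For SQP, the closest result we know is that of Bolte and Pauwels [3], whose methods exactly minimize strongly convex majorants built from Lipschitz constants. Proximal and linearized augmented Lagrangian methods are treated in [4, 7]. We are not aware of a corresponding theorem for composite-step trust-region SQP methods, even with exact linear algebra.

We prove one for the algorithms of [10], keeping their merit function, penalty update, and acceptance test. The model Hessians may be indefinite. We add a Łojasiewicz inequality to the assumptions of [10], and we impose three bounds of power type on choices that the algorithms leave to the user. Theorems 4.1 and 4.6 determine exactly which exponents, within the stated range, guarantee convergence. They show that accuracy in the state equation can be traded for accuracy in the multiplier. They also show that bounded multipliers, which suffice in [10], do not suffice here.

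Uniform length bounds go back to Kurdyka [12] for gradient flows and Josz [11] for the gradient method. The recurrence that gives our rates is of the kind used by Attouch and Bolte [2]. The main additional tool is Lemma 4.4, which limits the decrease that can be predicted while the merit function lies in a short interval, however often the penalty parameter is raised.

Section 2 reviews the black-box case and derives the inequality we need. Section 3 states the algorithms and their basic estimates. Section 4 contains the new results, section 5 discusses implementation, and section 6 concludes.

We write $x=(y,u)$ and use Euclidean norms. A subscript $k$ on a function means evaluation at the $k$th iterate. The relation $A\lesssim B$ means $A\le KB$, where $K$ depends only on the constants in the assumptions and accuracy requirements and on the parameters of the algorithm. Unless we say otherwise, $K$ depends neither on $k$ nor on the run.

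## 2. The black-box formulation and the Łojasiewicz inequality

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. Where $C_y$ is invertible, define

$$W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I\end{pmatrix},\qquad \lambda(x)=-C_y(x)^{-T}\nabla_yf(x),$$

and

$$\chi(x)=\|W(x)^T\nabla f(x)\|+\|C(x)\|,\qquad \varphi(x)=\ell(x,\lambda(x)).$$

The zeros of $\chi$ are the Karush–Kuhn–Tucker (KKT) points. If the constraint determines $y=y(u)$, then (1.1) amounts to minimizing $\widehat f(u)=f(y(u),u)$. At feasible points, $\varphi=\widehat f$ and $\chi=\|\nabla\widehat f\|$.

The theorem of Łojasiewicz [13] states that if $h$ is real analytic near $\bar z$, then there are $\theta\in[1/2,1)$ and $K$ such that

$$|h(z)-h(\bar z)|^\theta\le K\|\nabla h(z)\|\quad\text{for all }z\text{ near }\bar z. \tag{2.1}$$

Absil, Mahony, and Andrews [1] combine (2.1) with a descent condition of the form

$$\widehat f(u_k)-\widehat f(u_{k+1})\ge\gamma\|\nabla\widehat f(u_k)\|\,\|u_{k+1}-u_k\|,\qquad\gamma>0, \tag{2.2}$$

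to bound the step lengths by a telescoping series. For infeasible iterates we use the following version of (2.1).

**Lemma 2.1.** *Let $f$ and $C$ be real analytic, with $C_y$ invertible, on an open set containing a compact set $X$. Then there are a finite set $\mathcal V\subset\mathbb R$, an exponent $\theta\in[1/2,1)$, and a constant $K_L$ such that*

$$\operatorname{dist}(\varphi(x),\mathcal V)\le K_L\,\chi(x)^{1/\theta}\quad\text{for all }x\in X. \tag{2.3}$$

*Proof.* The gradient of $\ell$ with respect to $(y,u,\lambda)$ at $(x,\lambda(x))$ is $(0,W^T\nabla f,C)$, whose norm is at most $\chi(x)$. Applying (2.1) to $\ell$ shows that every $\bar x\in X$ has a neighborhood on which $|\varphi(x)-\varphi(\bar x)|\le\bar K\chi(x)^{1/\bar\theta}$. Choose a finite subcover, let $\mathcal V$ consist of the corresponding values $\varphi(\bar x)$, and take the largest exponent. Since $\chi$ is bounded on $X$, (2.3) follows. ∎

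The SQP algorithms below do not enforce an analogue of (2.2). Their merit function jumps upward when the penalty parameter is raised. Moreover, the product of the multiplier error and the constraint violation can cancel the decrease predicted by the tangential step.

## 3. Inexact trust-region SQP methods

We recall [10, Algorithm 4.3], merging its various constants into $\kappa>0$ and $\xi>0$.

### 3.1. The components of an iteration

The trial step is $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$, with $s_k^{\mathsf n}=((s_y^{\mathsf n})_k,0)$ and $s_k^{\mathsf t}=((s_y^{\mathsf t})_k,(s_u)_k)$. Put

$$c_k=\|C_k\|,\qquad r_k^{\mathsf n}=C_y(x_k)(s_y^{\mathsf n})_k+C_k,\qquad r_k^{\mathsf t}=C_y(x_k)(s_y^{\mathsf t})_k+C_u(x_k)(s_u)_k .$$

**3.1.1. The quasi-normal step.** This step satisfies

$$\|s_k^{\mathsf n}\|\le\Delta_k,\qquad N_k:=c_k^2-\|r_k^{\mathsf n}\|^2\ge\kappa c_k\min\{c_k,\Delta_k\}. \tag{3.1}$$

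**3.1.2. The control step.** Let $H_k$ and $\widehat H_k$ be symmetric approximations of the Hessian of the Lagrangian and of the reduced Hessian. The approximate reduced gradient satisfies

$$\|\widehat g_k-W_k^T(H_ks_k^{\mathsf n}+\nabla_x\ell_k)\|\le\xi\min\{\|\widehat g_k\|,\Delta_k\}. \tag{3.2}$$

The step $s_u=(s_u)_k$ satisfies

$$\begin{gathered}\|s_u\|\le\Delta_k,\qquad |s_u^T\widehat H_ks_u|\le\xi\|s_u\|^2,\\ T_k:=-\widehat g_k^Ts_u-\tfrac12s_u^T\widehat H_ks_u\ge\kappa\|\widehat g_k\|\min\{\|\widehat g_k\|,\Delta_k\}.\end{gathered} \tag{3.3}$$

The curvature bound is printed without the absolute value in [10, (4.5)], but the estimate [10, (4.18)] needs both sides.

**3.1.3. The penalty parameter.** Given a trial multiplier $\lambda_k^+$, let

$$E_k=\nabla_x\ell_k^Ts_k^{\mathsf n}+\tfrac12(s_k^{\mathsf n})^TH_ks_k^{\mathsf n}+(\lambda_k^+-\lambda_k)^Tr_k^{\mathsf n}. \tag{3.4}$$

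The penalty parameter and the predicted decrease are

$$\rho_k=\begin{cases}\rho_{k-1}&\text{if }E_k\le T_k+\tfrac12\rho_{k-1}N_k,\\ 2(E_k-T_k)/N_k+\bar\rho&\text{otherwise,}\end{cases}\qquad P_k=T_k-E_k+\rho_kN_k. \tag{3.5}$$

If $c_k=0$, then $E_k=0$ and the first case applies. Every increase of $\rho_k$ exceeds $\bar\rho$, and always $P_k\ge\rho_kN_k/2$.

**3.1.4. The state component of the tangential step.** Its residual satisfies

$$\|r_k^{\mathsf t}\|\le\xi\Delta_k\|(s_u)_k\|, \tag{3.6}$$

$$\big|(\lambda_k^+-\lambda_k+2\rho_kr_k^{\mathsf n})^Tr_k^{\mathsf t}+\rho_k\|r_k^{\mathsf t}\|^2\big|\le\eta_0P_k. \tag{3.7}$$

### 3.2. The algorithm

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. We abbreviate

$$L_k=L(x_k,\lambda_k;\rho_k),\qquad \widehat\chi_k=\|\widehat g_k\|+c_k,\qquad \tau_k=\min\{\widehat\chi_k,\Delta_k\}.$$

**Algorithm 3.1.**

1. Choose $x_0$, $\lambda_0$, $\rho_{-1}\ge1$, $\bar\rho>0$, $\alpha_1,\eta_1\in(0,1)$, $\eta_0\in(0,1-\eta_1)$, and $\Delta_0,\Delta_{\min}\in(0,\Delta_{\max}]$.
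2. For $k=0,1,\dots$:
   - Compute $s_k^{\mathsf n}$ and $\widehat g_k$ with (3.1) and (3.2). Stop if $\widehat\chi_k=0$.
   - Compute $(s_u)_k$ with (3.3), choose $\lambda_k^+$, and apply (3.5).
   - Compute $(s_y^{\mathsf t})_k$ with (3.6) and (3.7). Set $\mathrm{ared}_k=L_k-L(x_k+s_k,\lambda_k^+;\rho_k)$.
   - If $\mathrm{ared}_k\ge\eta_1P_k$, accept the step: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and choose $\Delta_{k+1}\in[\max\{\Delta_{\min},\Delta_k\},\Delta_{\max}]$.
   - Otherwise reject it: keep $x_k$ and $\lambda_k$, and set $\Delta_{k+1}=\alpha_1\max\{\|s_k^{\mathsf n}\|,\|(s_u)_k\|\}$.

The algorithm can stop only at a KKT point, so we consider infinite runs. Let $\mathcal S$ be the set of accepted iterations. Cutting the sequence of iterations after each acceptance divides it into *groups*. Within a group, $x_k$ and $\lambda_k$ are constant. The first radius of each group is at least $\underline\Delta=\min\{\Delta_0,\Delta_{\min}\}$.

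### 3.3. Basic estimates and first-order convergence

The following assumptions hold throughout sections 3 and 4. They are those of [10], with the segments needed for Taylor expansions and the trial multipliers made explicit.

- **A.1** $f$ and $C$ are twice continuously differentiable on an open set $\Omega$ containing all segments $[x_k,x_k+s_k]$.
- **A.2** $C_y$ is invertible on $\Omega$.
- **A.3** $f$, $C$, their first and second derivatives, and $C_y^{-1}$ are bounded on $\Omega$.
- **A.4** The sequences $\{H_k\}$, $\{\lambda_k\}$, and $\{\lambda_k^+\}$ are bounded.

In particular, $\chi(\cdot)$ and $\lambda(\cdot)$ are bounded and uniformly Lipschitz along the steps.

**Lemma 3.2.** *There is a constant $\zeta\in(0,1)$ such that, for all $k$,*

$$\|s_k^{\mathsf n}\|\lesssim c_k\lesssim\tau_k,\qquad \|s_k\|\lesssim c_k+\|(s_u)_k\|\lesssim\Delta_k, \tag{3.8}$$

$$|\widehat\chi_k-\chi_k|\lesssim\tau_k,\qquad \chi_k\lesssim\widehat\chi_k\lesssim1, \tag{3.9}$$

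$$\widehat\chi_k\tau_k\lesssim T_k+N_k\le P_k+|E_k|,\qquad |E_k|\lesssim c_k, \tag{3.10}$$

$$c_k^2\lesssim N_k,\qquad \rho_kc_k^2\lesssim P_k,\qquad \|r_k^{\mathsf n}\|\le\zeta c_k. \tag{3.11}$$

*If iteration $k$ is rejected, then*

$$P_k\lesssim\Delta_k^2(1+\rho_k\Delta_k^2),\qquad \tau_k\lesssim\Delta_{k+1}\le\alpha_1\Delta_k. \tag{3.12}$$

*Proof.* Since $\|r_k^{\mathsf n}\|\le c_k$ and $C_y^{-1}$ is bounded, we have $\|s_k^{\mathsf n}\|\lesssim\min\{c_k,\Delta_k\}\le\tau_k$. The identity

$$s_k=s_k^{\mathsf n}+W_k(s_u)_k+(C_y(x_k)^{-1}r_k^{\mathsf t},0) \tag{3.13}$$

and (3.6) give $\|s_k\|\lesssim\|s_k^{\mathsf n}\|+\|(s_u)_k\|\le2\Delta_k$. Because $W_k^T\nabla_x\ell_k=W_k^T\nabla f_k$, condition (3.2) gives $\|\widehat g_k-W_k^T\nabla f_k\|\lesssim\tau_k$, and hence (3.9). One of $c_k$ and $\|\widehat g_k\|$ is at least $\widehat\chi_k/2$. Thus (3.10) follows from (3.1) and (3.3)–(3.5).

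Next, $N_k\le2c_k\|C_y(x_k)\|\|s_k^{\mathsf n}\|$, so $\|s_k^{\mathsf n}\|\gtrsim\min\{c_k,\Delta_k\}$. If $\|(s_u)_k\|\le\|\widehat g_k\|$, then $T_k\le(1+\xi/2)\|\widehat g_k\|\|(s_u)_k\|$. In all cases, therefore, $\|(s_u)_k\|\gtrsim\min\{\|\widehat g_k\|,\Delta_k\}$. These bounds prove the second part of (3.12).

Taylor's theorem, (3.6), and (3.13) yield

$$C(x_k+s_k)=r_k^{\mathsf n}+O(\Delta_k^2),\qquad \ell(x_k+s_k,\lambda_k)-\ell_k=\nabla_x\ell_k^Ts_k^{\mathsf n}+\widehat g_k^T(s_u)_k+O(\Delta_k^2).$$

We insert these into

$$\mathrm{ared}_k=\ell_k-\ell(x_k+s_k,\lambda_k)-(\lambda_k^+-\lambda_k)^TC(x_k+s_k)+\rho_k\big(c_k^2-\|C(x_k+s_k)\|^2\big).$$

The quadratic terms of $T_k$ and $E_k$ are $O(\Delta_k^2)$. At a rejected iteration we obtain

$$(1-\eta_1)P_k<P_k-\mathrm{ared}_k\lesssim\Delta_k^2+\rho_kc_k\Delta_k^2+\rho_k\Delta_k^4. \tag{3.14}$$

If in addition $c_k>\Delta_k$, then $P_k\gtrsim\rho_kc_k\Delta_k$, and (3.14) gives $c_k\lesssim\Delta_k+c_k\Delta_k+\Delta_k^3\lesssim\Delta_k$. Every rejected iteration therefore satisfies $c_{k+1}=c_k\lesssim\tau_k\lesssim\Delta_{k+1}$. At the start of a group, $c_k\lesssim\underline\Delta\le\Delta_k$. Hence $c_k\lesssim\Delta_k$ for all $k$, which completes (3.8) and, by (3.1), gives (3.11).

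Finally, $\rho_kc_k\Delta_k^2\lesssim P_k^{1/2}(\rho_k\Delta_k^4)^{1/2}$ by (3.11). Young's inequality turns (3.14) into the first part of (3.12). ∎

**Lemma 3.3.** *If $\rho_k>\rho_{k-1}$, then*

$$\widehat\chi_k\tau_k+\rho_kc_k^2\lesssim E_k\lesssim c_k\lesssim1/\rho_k. \tag{3.15}$$

*There is a constant $K_0$ such that $V_k=L_k+K_0/\rho_k$ is nonincreasing and $V_{k+1}\le V_k-\eta_1P_k$ for $k\in\mathcal S$. Moreover, $\sum_{k\in\mathcal S}P_k\lesssim1$.*

*Proof.* At an increase, $E_k>T_k+N_k/2$, and so $\rho_kN_k\le2(1+\bar\rho)E_k$. With (3.10) and (3.11) this proves (3.15). It follows that, for every $k$,

$$(\rho_k-\rho_{k-1})c_k^2\le K_0\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\frac{K_0}{\rho_{k-1}}-\frac{K_0}{\rho_k}.$$

The left side is the change in the merit function caused by the penalty update. The acceptance test now gives the assertions on $V_k$. The sum is bounded because $V_0\le L(x_0,\lambda_0;\rho_{-1})+K_0$ and $V_k\ge\ell_k$. ∎

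**Lemma 3.4.** *Let $\mu_k=\min\{\chi_k,\rho_k^{-1/2}\}$. For each $k$, at least one of the following holds:*

1. *$\mu_k\lesssim\tau_k$;*
2. *some $j<k$ in the group of $k$ satisfies $\tau_j\le\mu_k$ and $\chi_k\mu_k\lesssim|E_j|$.*

*Consequently $\chi_k\mu_k\lesssim P_k+c_k$ for all $k$, and $\rho_k\chi_k^2\lesssim1$ whenever $\rho_k>\rho_{k-1}$.*

*Proof.* Fix $0<\delta<\min\{1,\underline\Delta\}$. By (3.9), $\tau_j\gtrsim\min\{\chi_k,\Delta_j\}$ throughout the group. If $\Delta_k>\delta\mu_k$, the first alternative holds.

Otherwise let $j\le k$ be the first member of the group with $\Delta_j\le\delta\mu_k$. It does not start the group, so (3.12) gives $\tau_j\gtrsim\Delta_j\gtrsim\tau_{j-1}\gtrsim\delta\mu_k$. If $j=k$, the first alternative holds again. If $j<k$, then $j$ is rejected and $\rho_j\Delta_j^2\le1$. By (3.9), (3.10), and (3.12),

$$\chi_k\Delta_j\lesssim\Delta_j^2+|E_j|\le\delta\chi_k\Delta_j+|E_j|,$$

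with a constant independent of $\delta$. A sufficiently small fixed $\delta$ gives the second alternative.

In both cases $\chi_k\mu_k\lesssim\widehat\chi_k\tau_k+c_k$. The right side is $\lesssim P_k+c_k$ by (3.10). At an increase it is $\lesssim1/\rho_k$ by (3.15), and either value of $\mu_k$ then gives $\rho_k\chi_k^2\lesssim1$. ∎

These estimates recover the stationarity result of [10, Theorem 4.5]. We include the proof because it does not use (3.7).

**Theorem 3.5.** *Under A.1–A.4, $\liminf_{k\to\infty}\chi_k=0$.*

*Proof.* Suppose not. By Lemma 3.4, $\{\rho_k\}$ is bounded and $P_k+c_k$ is eventually bounded away from zero. By (3.11), so is $P_k$. Lemma 3.3 shows that $\mathcal S$ is finite. But then (3.12) gives $\Delta_k\to0$ and $P_k\to0$, a contradiction. ∎

## 4. Convergence of the iterates

### 4.1. The accuracy requirements

Fix exponents with

$$0\le a\le b\le1,\qquad b\le d\le2b. \tag{4.1}$$

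At every iteration we require

$$\|\nabla_y\ell(x_k,\lambda_k^+)\|\le\xi\tau_k^a,\qquad \|(s_u)_k\|\le\xi\tau_k^b,\qquad \|r_k^{\mathsf t}\|\le\xi\tau_k^d. \tag{4.2}$$

The first quantity is the residual of $\lambda_k^+$ in the adjoint equation at the current point. The constant $\xi$ need not be small or known. After enlarging it, every run satisfying A.1–A.4 obeys (4.2) with $a=b=d=0$. Likewise, for $d=b$ the third bound follows from the second and (3.6).

Define

$$p=\begin{cases}2&\text{if }a+d>2,\\ 4-2a&\text{if }a+d\le2.\end{cases} \tag{4.3}$$

As motivation, suppose that the residual has size $\epsilon$. A multiplier error of size $\epsilon^a$ can cancel a tangential decrease of size $\epsilon^2$ if the infeasibility has size $\epsilon^{2-a}$. The predicted decrease that remains has size $\epsilon^{4-2a}$. When $a+d>2$, that much infeasibility cannot be sustained.

Our additional assumption on the problem is the following.

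- **A.5** The iterates lie in a closed set $X\subset\Omega$ on which (2.3) holds with a finite set $\mathcal V$ and some $\theta\in[1/2,1)$.

The constants below may depend on $\theta$, $K_L$, and the cardinality of $\mathcal V$.

### 4.2. Finite length of the path of iterates

**Theorem 4.1.** *Let A.1–A.5, (4.1), and (4.2) hold, and suppose that*

$$\theta(p-b)<1. \tag{4.4}$$

*Then the iterates of Algorithm 3.1 satisfy*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\lesssim1$$

*and converge to a KKT point $x_*$. If $\mathcal S$ is infinite, then also $\lambda_k\to\lambda(x_*)$. These conclusions remain true if (3.7) is omitted from the algorithm.*

We prepare the proof with three lemmas, under the hypotheses of the theorem. Since $\theta\ge1/2$ and $p\ge2$, condition (4.4) implies $b>0$. It also implies $a>1/2$ when $a+d\le2$. When $a+d>2$ we have $a>0$, because $d\le2$.

Errors made in one step affect later steps, so we introduce a slowly decaying bound for $\tau_k$. Choose $\beta\in(0,1)$ with $\beta^2>\zeta$. For $k\in\mathcal S$, let $k'$ be the preceding accepted iteration and set

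$$\sigma_k=\max\{\tau_k,\beta\sigma_{k'}\},$$

where $\sigma_{k'}=1$ if $k$ is the first element of $\mathcal S$. We call $k\in\mathcal S$ *leading* if $\sigma_k=\tau_k$.

**Lemma 4.2.** *For $k\in\mathcal S$ and every $j$ in the group of $k$,*

$$\|s_k\|\lesssim\tau_k^b,\qquad c_k\lesssim\sigma_k^d,\qquad \|\lambda_k-\lambda(x_k)\|\lesssim\sigma_k^a, \tag{4.5}$$

$$|E_j|\lesssim(\sigma_k^a+\tau_j^a)c_k,\qquad |L_k-\varphi(x_k)|\lesssim\sigma_k^ac_k+P_k. \tag{4.6}$$

*Proof.* The step bound follows from (3.8) and (4.2). By Taylor's theorem, (3.11), (4.2), and $d\le2b$, there is a constant $K_1$ with

$$\|C(x_k+s_k)\|\le\zeta c_k+K_1\tau_k^d.$$

Choose $M\ge\sup_\Omega\|C\|$ with $M(1-\zeta\beta^{-2})\ge K_1$. If $c_k\le M\sigma_{k'}^d$, then

$$\|C(x_k+s_k)\|\le(\zeta\beta^{-d}M+K_1)\sigma_k^d\le M\sigma_k^d.$$

Induction over $\mathcal S$ gives $c_k\le M\sigma_{k'}^d\lesssim\sigma_k^d$.

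Since $\nabla_y\ell(x,\lambda)=C_y(x)^T(\lambda-\lambda(x))$, condition (4.2) implies $\|\lambda_i^+-\lambda(x_i)\|\lesssim\tau_i^a$ for all $i$. Now $\lambda_k=\lambda_{k'}^+$ and $x_k=x_{k'}+s_{k'}$, so

$$\|\lambda_k-\lambda(x_k)\|\lesssim\tau_{k'}^a+\tau_{k'}^b\lesssim\sigma_k^a.$$

For the first element of $\mathcal S$ this bound holds because $\sigma_k\ge\beta$.

The three terms of $E_j$ are therefore bounded by multiples of $\sigma_k^ac_k$, $\tau_jc_k$, and $(\sigma_k^a+\tau_j^a)c_k$, respectively. The last estimate follows from (3.11) and the identity

$$L_k=\varphi(x_k)+(\lambda_k-\lambda(x_k))^TC_k+\rho_kc_k^2, \tag{4.7}$$

which is valid at every iteration. ∎

The next lemma replaces (2.2).

**Lemma 4.3.** *If $k$ is leading, then $\tau_k\widehat\chi_k^{\,p-1}\lesssim P_k$.*

*Proof.* We omit the index. By (3.10), (3.11), and (4.6),

$$\widehat\chi\tau\lesssim P+\tau^ac\lesssim P+\tau^aP^{1/2}. \tag{4.8}$$

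Let $a+d\le2$. Then (4.8) gives $P\gtrsim\min\{\widehat\chi\tau,\widehat\chi^2\tau^{2-2a}\}$. Since $a>1/2$ and $\tau\le\widehat\chi\lesssim1$, both terms are $\gtrsim\tau\widehat\chi^{\,3-2a}$.

Let $a+d>2$. By (4.5), $\tau^ac\lesssim\tau^{a+d-2}\widehat\chi\tau$. If $\tau$ is below a suitable constant $\tau_*>0$, this term can be absorbed into the left side of (4.8), and $P\gtrsim\widehat\chi\tau$. If $\tau\ge\tau_*$, then (4.8) gives $P\gtrsim1\gtrsim\widehat\chi\tau$. ∎

Penalty increases allow the merit function to pass through an interval repeatedly. This costs at most a logarithmic factor.

**Lemma 4.4.** *Let $I$ be an interval of length $t>0$, and let $\mathcal J=\{k\in\mathcal S: L_k\in I,\ P_k\le t\}$. Then*

$$\sum_{k\in\mathcal J}P_k\lesssim t(1+|\log t|).$$

*Proof.* Consecutive accepted iterations satisfy

$$L_k\le L_{k'}-\eta_1P_{k'}+(\rho_k-\rho_{k'})c_k^2. \tag{4.9}$$

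By (3.11), there is a constant $\gamma>1$ with $(\gamma-1)\rho_kc_k^2\le\eta_1P_k/2$ for all $k$. Divide $\mathcal S$ into the classes $\{k:\gamma^l\le\rho_k<\gamma^{l+1}\}$, $l=0,1,\dots$. Each class consists of consecutive elements of $\mathcal S$. If $k'$ and $k$ belong to the same class, (4.9) gives

$$L_k-\tfrac{\eta_1}2P_k\le\big(L_{k'}-\tfrac{\eta_1}2P_{k'}\big)-\tfrac{\eta_1}2P_{k'}.$$

For members $j<k$ of $\mathcal J$ in one class, summation yields

$$\tfrac{\eta_1}2\sum_{i\in\mathcal S,\ j\le i<k}P_i\le L_j-L_k+\tfrac{\eta_1}2P_k\le2t.$$

As $P_k\le t$, each class contributes $O(t)$ to the sum over $\mathcal J$. Only $O(1+|\log t|)$ classes contain an iteration with $\rho_k\le1/t$.

For members $j<k$ of $\mathcal J$ with $\rho_j>1/t$, Lemma 3.3 gives

$$\eta_1\sum_{i\in\mathcal S,\ j\le i<k}P_i\le V_j-V_k\le(1+K_0)t.$$

All remaining members of $\mathcal J$ together therefore contribute $O(t)$. ∎

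*Proof of Theorem 4.1.* A *block* consists of a leading iteration $k$ and the accepted iterations that follow it before the next leading one. Along the block, $\sigma$ takes the values $\tau_k,\beta\tau_k,\beta^2\tau_k,\dots$. Before the first block it takes the values $\beta,\beta^2,\dots$, so by (4.5) those initial steps have total length $O(1)$.

We first show that the steps in the block of $k$ have total length at most a multiple of

$$\Lambda_k:=\tau_k\widehat\chi_k^{\,b-1}.$$

If $\tau_j=\Delta_j$ for every member $j$, then (3.8) bounds the length by a multiple of $\tau_k\lesssim\Lambda_k$. Otherwise let $j$ be the first member with $\tau_j=\widehat\chi_j$. The preceding members have total length $O(\tau_k)$. By (3.9) and the Lipschitz property of $\chi$,

$$\widehat\chi_k\lesssim\chi_k+\tau_k\lesssim\chi_j+\tau_k\lesssim\tau_j+\tau_k\le2\tau_k.$$

In this case (4.5) bounds the length of the block by a multiple of $\tau_k^b\lesssim\Lambda_k$.

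It remains to sum $\Lambda_k$ over the leading iterations. Put $e_k=\max\{\widehat\chi_k,P_k^{1/p}\}$. By (3.9) and Lemma 3.3, $e_k\le K_2$ for a constant $K_2$. We have

$$\Lambda_k\lesssim P_ke_k^{\,b-p}. \tag{4.10}$$

If $e_k=\widehat\chi_k$, this is Lemma 4.3. Otherwise $\Lambda_k\le\widehat\chi_k^{\,b}\le e_k^b=P_ke_k^{\,b-p}$.

We also have $\tau_k^ac_k\lesssim e_k^2$. For $a+d>2$ this follows from (4.5). For $a+d\le2$ it follows from $c_k\lesssim P_k^{1/2}\le e_k^{2-a}$. Since $1/\theta\le2\le p$, assumption A.5 and (4.6) give

$$\operatorname{dist}(L_k,\mathcal V)+P_k\lesssim e_k^{1/\theta}. \tag{4.11}$$

Let $\epsilon_l=2^{-l}K_2$, and let $\mathcal J_l$ be the set of leading iterations with $\epsilon_{l+1}<e_k\le\epsilon_l$. By (4.11), we may apply Lemma 4.4 to one interval around each point of $\mathcal V$, with $t$ a fixed multiple of $\epsilon_l^{1/\theta}$. Together with (4.10), this yields

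$$\sum_{k\in\mathcal J_l}\Lambda_k\lesssim(1+l)\,\epsilon_l^{\,1/\theta-(p-b)}.$$

The exponent is positive by (4.4). Summation over $l$ proves the length bound. Because $\tau_k\lesssim\Lambda_k$, it also proves

$$\sum_{k\in\mathcal S}\sigma_k\lesssim1. \tag{4.12}$$

Thus $x_k$ converges to some $x_*\in X$, and $\chi(x_*)=0$ by Theorem 3.5. If $\mathcal S$ is infinite, then $\sigma_k\to0$, and (4.5) gives $\lambda_k\to\lambda(x_*)$. Condition (3.7) has not been used. ∎

### 4.3. Rates of convergence

The case $p=2$ includes $a=b=d=1$, for which (4.4) holds for every $\theta<1$.

**Theorem 4.5.** *Let the hypotheses of Theorem 4.1 hold with $p=2$.*

1. *For $\epsilon\in(0,1]$, the number of steps accepted before the first iterate with $\chi_k\le\epsilon$ is $\lesssim1/\epsilon$.*
2. *Suppose that $\mathcal S=\{k_1<k_2<\cdots\}$ is infinite. If $\theta=1/2$, then $x_{k_i}\to x_*$ R-linearly. If $\theta>1/2$, then*

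$$\|x_{k_i}-x_*\|=O\Big(i^{-\frac{1-\theta(2-b)}{2\theta-1}}\Big).$$

*The constants in part 2 may depend on the run.*

*Proof.* Since $p=2$, either $a+d>2$ or $a=1$. In both cases $d\ge2-a$. For $k\in\mathcal S$ and $j$ in its group, Lemma 4.2 gives

$$c_k\lesssim\sigma_k^{2-a},\qquad |E_j|\lesssim\sigma_k^2+\tau_j^a\sigma_k^{2-a}. \tag{4.13}$$

The second alternative of Lemma 3.4 thus implies $\mu_k^2\lesssim\sigma_k^2+\mu_k^a\sigma_k^{2-a}$. Under either alternative,

$$\mu_k\lesssim\sigma_k\qquad(k\in\mathcal S). \tag{4.14}$$

As long as all residuals exceed $\epsilon$, Lemma 3.4 gives $\rho_k\lesssim\epsilon^{-2}$ and hence $\mu_k\gtrsim\epsilon$. Part 1 follows from (4.12) and (4.14).

For part 2, constants may depend on the run, $k\in\mathcal S$ is large, and all sums are over $\mathcal S$. Let $f_*=f(x_*)$. By A.5, $f_*\in\mathcal V$, and $|\varphi(x_j)-f_*|\lesssim\chi_j^{1/\theta}$ for all large $j$. By (4.6), $L_k\to f_*$. Set

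$$Q_k=P_k+\sigma_k^2,\qquad R_k=\sum_{j\ge k}Q_j<\infty.$$

Lemma 4.3 gives $\sigma_j^2\le\beta^2\sigma_{j'}^2+O(P_j)$ for $j\in\mathcal S$. Therefore

$$R_k\lesssim\sigma_k^2+\sum_{j\ge k}P_j. \tag{4.15}$$

We claim that $(\rho_k-\rho_{k'})c_k^2=o(\sigma_k^2)$. A bounded penalty sequence is eventually constant, so assume $\rho_k\to\infty$. If $\rho_k>\rho_{k'}$, let $j$ be the last iteration in the group of $k$ at which an increase occurs. By (3.15) and (4.13), $\tau_j^2\lesssim\sigma_k^2+\tau_j^a\sigma_k^{2-a}$, so $\tau_j\lesssim\sigma_k$. Then (3.15) and (4.6) give $\rho_kc_k^2\lesssim\sigma_k^ac_k$. If $a+d>2$, the right side is $O(\sigma_k^{a+d})$. If $a=1$, the inequality implies $\rho_kc_k^2\lesssim\sigma_k^2/\rho_k$. This proves the claim.

Summing (4.9) now gives $\eta_1\sum_{j\ge k}P_j\le L_k-f_*+o(R_k)$. By (4.15), (4.6), and (4.13),

$$R_k\lesssim\chi_k^{1/\theta}+Q_k. \tag{4.16}$$

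We also have

$$R_k\lesssim\rho_k^{-1/(2\theta)}+Q_k. \tag{4.17}$$

This is clear if the penalty sequence is bounded. Otherwise $V_j\downarrow f_*$. Let $j\le k$ be the most recent increase. There $c_j\lesssim1/\rho_k$ and $\chi_j^2\lesssim1/\rho_k$, so (4.7) gives $V_j-f_*\lesssim\rho_k^{-1/(2\theta)}$. Lemma 3.3 and (4.15) then yield (4.17).

Combining (4.14), (4.16), and (4.17), we find $R_k\lesssim\mu_k^{1/\theta}+Q_k\lesssim Q_k^{1/(2\theta)}$, that is,

$$R_{k_i}^{2\theta}\lesssim R_{k_i}-R_{k_{i+1}}.$$

For $\theta=1/2$, the sequence $R_{k_i}$ decays geometrically. For $\theta>1/2$, convexity of $t^{1-2\theta}$ gives $R_{k_{i+1}}^{1-2\theta}-R_{k_i}^{1-2\theta}\gtrsim1$, so $R_{k_i}=O(i^{-1/(2\theta-1)})$.

Finally, $\|s_k\|\lesssim Q_k^{b/2}\lesssim Q_kR_k^{-\theta(2-b)}$. Hence

$$\|x_k-x_*\|\le\sum_{j\ge k}\|s_j\|\lesssim\int_0^{R_k}t^{-\theta(2-b)}\,dt\lesssim R_k^{1-\theta(2-b)},$$

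and part 2 follows. ∎

### 4.4. Sharpness of the condition on the exponents

**Theorem 4.6.** *Let $a,b,d$ satisfy (4.1), let $\theta\in[1/2,1)$, and suppose that $\theta(p-b)\ge1$. Take $\kappa=1/2$, $\xi=4$, and any admissible values of the other parameters. Then there are a convex problem with one linear constraint and a run of Algorithm 3.1 satisfying A.1–A.5 and (4.2) whose iterates are bounded and do not converge. The first derivatives are exact, all steps are accepted, and the penalty parameter is constant.*

*Proof.* Let $q=1/(1-\theta)\ge2$, $\omega=\eta_0/(6(q-1))$, and $\rho=\rho_{-1}$. With $u=(v,z,w)$, consider

$$f(y,u)=\frac\omega q|v|^q+\frac12z^2,\qquad C(y,u)=y.$$

Here $\lambda(x)=0$, $\varphi=f$, and $1/\theta=q/(q-1)\le2$. On bounded sets, the bounds in A.3 hold and (2.3) holds with $\mathcal V=\{0\}$.

We use a small $v_0\in(0,1]$ and set

$$g_k=\omega v_k^{q-1},\qquad v_{k+1}=v_k-\delta_k,\qquad \delta_k=Mg_k^{p-1}.$$

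The constant $M>0$ is specified below, and $v_0$ is chosen so that $\delta_k\le g_k$. Since $g_k\le\omega v_k$, the sequence $v_k$ is positive and decreases to zero. Bernoulli's inequality gives

$$\varepsilon_k:=1-\frac{g_{k+1}}{g_k}\le(q-1)\frac{\delta_k}{v_k}\le\frac{\eta_0}6\,\frac{\delta_k}{g_k}. \tag{4.18}$$

Because $\prod_k(1-\delta_k/v_k)=0$, the series $\sum_k\delta_k/v_k$ diverges. Its terms are a fixed multiple of $g_k^{p-1/\theta}$, and $b\le p-1/\theta$. Hence $\sum_kg_k^b=\infty$.

Let $w_0=0$ and $w_{k+1}=w_k\pm\frac12\min\{1,\Delta_0\}g_k^b$. Move right until $w_k\ge1$, then left until $w_k\le0$, and repeat. The sequence $w_k$ is bounded and does not converge.

We now complete these sequences to a run. We use the exact gradient $\widehat g_k=(g_k,z_k,0)$, the matrix $H_k=\operatorname{diag}(0,\widehat H_k)$, and the radii $\Delta_k=\max\{\Delta_0,\Delta_{\min}\}$ for $k\ge1$. In both cases below, a small $v_0$ ensures the trust-region bounds and $\tau_k\ge g_k$.

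*Case $p=2$.* Take $M=1$, $y_k=z_k=\lambda_k=0$, and $\widehat H_k=\operatorname{diag}(1,1,0)$. All linear residuals vanish, and $P_k=T_k=g_k^2/2$. By convexity and (4.18), $\mathrm{ared}_k\ge g_{k+1}g_k\ge P_k$. Also $\|(s_u)_k\|\le2g_k^b$, so all requirements hold.

*Case $p>2$.* Now $a<1$, $a+d\le2$, and $p=4-2a$. Set $A=3\rho/\eta_0$ and $M=2A$, and take $v_0$ so small that $\delta_k\le g_k/2$. Define

$$y_k=g_k^{2-a},\qquad z_k=(-1)^kg_k,\qquad \lambda_k=-g_k^a-(A+\rho)y_k,$$

$$\widehat H_k=\operatorname{diag}\Big(0,\ \frac{2g_kg_{k+1}}{(g_k+g_{k+1})^2},\ 0\Big).$$

Choose $(s_y^{\mathsf n})_k=-y_k$, $(s_y^{\mathsf t})_k=y_{k+1}$, and $\lambda_k^+=\lambda_{k+1}$. Then $r_k^{\mathsf n}=0$ and $r_k^{\mathsf t}=y_{k+1}$. Since $y_k^2=g_k^p$, direct calculation gives

$$N_k=y_k^2,\qquad T_k=g_k^2+2Ay_k^2,\qquad E_k=g_k^2+(A+\rho)y_k^2.$$

Thus (3.1)–(3.3) hold, the penalty parameter stays equal to $\rho$, and $P_k=Ay_k^2$. For small $v_0$,

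$$|\lambda_{k+1}|\le2g_k^a,\qquad g_k\le\|(s_u)_k\|\le4g_k^b,\qquad |r_k^{\mathsf t}|\le g_k^{2-a}\le\min\{g_k^d,\Delta_0g_k\}.$$

This verifies (4.2) and (3.6).

By (4.18), $\varepsilon_k\le\eta_0/12$ and $\varepsilon_k\le\frac13\eta_0Ag_k^{2-2a}$. We use the inequality $1-(1-\varepsilon)^s\le\max\{1,s\}\varepsilon$ for $s\ge0$. It gives

$$0\le\lambda_{k+1}-\lambda_k\le\varepsilon_kg_k^a+4A\varepsilon_ky_k\le\tfrac23\eta_0Ay_k.$$

The left side of (3.7) is therefore at most $(\frac23\eta_0A+\rho)y_k^2=\eta_0P_k$.

Finally, $L_k=\frac\omega qv_k^q-\frac12g_k^2-Ay_k^2$. Hence

$$\mathrm{ared}_k\ge g_{k+1}\delta_k-\varepsilon_kg_k^2-4A\varepsilon_ky_k^2\ge\big(2-6\varepsilon_k-\tfrac13\eta_0\big)Ay_k^2\ge P_k,$$

and every step is accepted. ∎

**Remark 4.7.** For $\theta=1/2$ the example is a convex quadratic program. With $b=d=1$, convergence for this $\theta$ is guaranteed exactly when $a>1/2$. With $b=1$ and $d=2$, any $a>0$ suffices for every $\theta<1$. The choice $a=0$, which asks only for bounded multipliers, never satisfies (4.4).

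## 5. Implementing the accuracy requirements

Methods for enforcing (3.1)–(3.3), (3.6), and (3.7) are described in [10, section 5]. We discuss only (4.2).

### 5.1. The multiplier

Let $h=H_ks_k^{\mathsf n}+\nabla_x\ell_k$. In [10, section 5.2], the reduced gradient is obtained from an inexact adjoint solve:

$$C_y(x_k)^T\widehat z=-h_y-e,\qquad \widehat g_k=C_u(x_k)^T\widehat z+h_u,\qquad \|e\|\lesssim\min\{\|\widehat g_k\|,\Delta_k\}.$$

We reuse its solution and set

$$\lambda_k^+=\lambda_k+\widehat z. \tag{5.1}$$

Then $\nabla_y\ell(x_k,\lambda_k^+)=-(H_ks_k^{\mathsf n})_y-e=O(\tau_k)$. The first bound in (4.2) thus holds for every $a\le1$, with no further solve. This also makes the multipliers bounded.

### 5.2. The control step

Suppose that $\widehat H_k\succeq\nu I$ for a fixed $\nu>0$. Then $T_k\ge0$ implies $\|(s_u)_k\|\le2\|\widehat g_k\|/\nu$, so the second bound in (4.2) holds with $b=1$.

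For general $\widehat H_k$, fix $M\ge1$ and solve the tangential subproblem with one of the radii

$$\min\{\Delta_k,M\widehat\chi_k\}\qquad\text{or}\qquad\min\{\Delta_k,M\widehat\chi_k(1+|\log\widehat\chi_k|)\}. \tag{5.2}$$

Both are at least $\min\{\Delta_k,\|\widehat g_k\|\}$, so the Cauchy decrease bound for the smaller radius implies (3.3). The first choice gives $b=1$. The second gives every $b<1$. Once $\widehat\chi_k$ is small, its cap does not cut off steps of size $O(\widehat\chi_k)$, such as Newton steps near a nondegenerate minimizer.

**Corollary 5.1.** *Let A.1–A.4 hold, let $f$ and $C$ be real analytic on $\Omega$, and let the iterates lie in a compact subset of $\Omega$. Suppose that Algorithm 3.1 uses (5.1), together with either uniformly positive definite matrices $\widehat H_k$ or one of the radii (5.2). Then the path of iterates has finite length and converges to a KKT point.*

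*Proof.* Lemma 2.1 gives A.5 for some $\theta<1$. Choose $b<1$ so close to one that $\theta(4-3b)<1$, and put $a=d=b$. Then (4.2) holds for a suitable $\xi$, and $p-b=4-3b$. Apply Theorem 4.1. ∎

### 5.3. The tangential solve

Corollary 5.1 needs no accuracy beyond (3.6). In particular, the tolerance of this solve need not depend on the penalty parameter.

With (5.1) and $b=1$, we may take $a=b=d=1$, and Theorem 4.5 supplies rates. For the logarithmic radius, the additional stopping test $\|r_k^{\mathsf t}\|\le\xi\tau_k^{3/2}$ gives $p=2$ with $d=3/2$ and $a=b$ close to one. Theorem 4.5 then applies as well.

## 6. Conclusions

Under a Łojasiewicz inequality and the requirements (4.2), the subsequential stationarity theorem of [10] strengthens to convergence of the whole sequence, with a uniform bound on the length of its path, whenever $\theta(p-b)<1$. Within the range (4.1), this condition cannot be weakened. For analytic problems with iterates in a compact set, it is met by reusing the adjoint solve and limiting the length of the control step.

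The analysis retains the uniform invertibility of $C_y$, the bounded Hessian approximations, and the exact function values assumed in [10]. Rates have been proved only for $p=2$, and they count accepted steps. Rates for $p>2$ and an extension to bound constraints on $u$ are left open.
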